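\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Iso}{\operatorname{Iso}}
\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\dcut}{\operatorname{doublecut}}

\title[Double cuts and entanglement fluctuations]{Minimum double cuts and Gaussian fluctuations of integer R\'enyi entropies in random tensor networks}
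\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a tensor network on a fixed connected graph, with independent complex Gaussian tensors and bond dimensions $D_e\sim r_eD^{c_e}$. Hu and Nechita expressed its R\'enyi entanglement entropies, up to $o(1)$ as $D\to\infty$, through the min-cuts of the graph. We determine the remainder down to the order at which it becomes random. A \emph{double cut} is a partition of the graph into three connected parts: one containing the source, one containing the sink, and a third adjacent to both. Suppose that a double cut exists, and let $\kappa$ be the minimum capacity of a double cut minus that of a cut. For every integer order $n\ge2$, the entropy is an explicit deterministic quantity plus $D^{-\kappa}$ times an asymptotically Gaussian variable of positive variance. The min-cuts may be degenerate in any way. When the min-cut is unique, we obtain Gaussian fluctuations on the same scale for all orders $0<\alpha<\infty$, including the von Neumann entropy.
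\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Cuts of a graph limit the entanglement of the tensor network states built on it, since the Schmidt rank is at most the product of the bond dimensions across any cut. Hayden et al.\ \cite{HNQ} showed that random tensors saturate the resulting entropy bound to leading order at large bond dimension. This is a discrete form of the Ryu--Takayanagi formula.

The constant term of the entropy has since been identified. Cheng et al.\ \cite{CLPWW} treated one or two min-cuts, with general link states. Fitter, Loulidi and Nechita \cite{FLN} treated arbitrary graphs through max-flows. Hu and Nechita \cite{HN} considered bond dimensions $D_e=r_eD^{c_e}$ and obtained, for integer $n\geq2$,
\begin{equation}\label{eq:HN}
\HH_n\approx\mincut(G)\log D-\frac{\log m_n}{n-1}+\cdots,
\end{equation}
where $m_n$ is a weighted count of order morphisms from the min-cut partial order to the non-crossing permutations. More recently, Xu, Fu, Qiao and Tao \cite{XFQT} proved convergence of the rescaled largest eigenvalue for equal bond dimensions, which gives the constant term of the min-entropy.

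This paper concerns the dots in \eqref{eq:HN}. For a single random tensor, the fluctuations of the entropy are well understood \cite{NMV,VPO,Wei,BD}. Path graphs correspond to products of random matrices, for which Gaussian fluctuations are also known, see for instance \cite{GS}. For general graphs, \cite{HNQ,FLN} give concentration bounds, but to our knowledge neither the order of the variance nor a limit law was known. The difficulty is that the norm of the state can fluctuate much more than the entropy does. Many orders may then cancel in the ratio $\Tr\rho^n/(\Tr\rho)^n$, and one has to find the first order that survives.

We use the following notation. A network $(G,c,s,t)$ is a finite connected graph $G=(V,E)$ with capacities $c_e>0$, a source $s$ and a sink $t$. Parallel edges are allowed and loops are not. The other vertices form the \emph{bulk}. We always assume that some simple $s$--$t$ path meets the bulk; otherwise the entanglement spectrum is deterministic. The set of edges with exactly one end in $S\subseteq V$ is $\partial S$, and $c(F)=\sum_{e\in F}c_e$. The graph is fixed in all limits, and the tensors are independent standard complex Gaussians.

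A \emph{double cut} is a partition $V=S\sqcup W\sqcup T$ into connected sets such that $s\in S$, $t\in T$, and $W$ is adjacent to both $S$ and $T$. Let $\dcut(G)$ be the least total capacity of the edges between the parts of a double cut, and put
\[
\kappa=\dcut(G)-\mincut(G)>0 .
\]
Our main result, Theorem \ref{thm:main}, refines \eqref{eq:HN}. Here $\rho$ is the reduced matrix of the unnormalized state.

\begin{theorem*}[Informal]
Let $D_e\sim r_eD^{c_e}$. For every network and every integer $n\ge2$,
\[
\HH_n=\frac1{1-n}\log\frac{\E\Tr\rho^n}{\E(\Tr\rho)^n}+D^{-\kappa}\,\xi_{n,D},
\]
where $\xi_{n,D}$ converges, with all its moments, to a centered Gaussian variable. The limiting variance is positive and is given by a finite combinatorial sum.
\end{theorem*}

The first term is an explicit function of the bond dimensions, whose expansion begins with the two terms of \eqref{eq:HN}. The exponent $\kappa$ does not depend on $n$, and it is not determined by the min-cuts and their partial order. A central limit theorem also holds when the bond dimensions tend to infinity in an arbitrary way (Corollary \ref{cor:alldim}). Our second result, Theorem \ref{thm:real} together with Corollary \ref{cor:explicit}, reaches non-integer orders.

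\begin{theorem*}[Informal]
Let $D_e\sim r_eD^{c_e}$ and suppose that the min-cut is unique. For every $0<\alpha<\infty$, the centered entropy of order $\alpha$ equals $\alpha/2$ times the centered entropy of order $2$, up to $o(D^{-\kappa})$. If the minimum double cut is unique as well, then
\[
\Var\HH_\alpha\sim\frac{\alpha^2}{2}
\left(\frac{\prod_{e\in\text{min-cut}}D_e}{\prod_{e\in\text{minimum double cut}}D_e}\right)^{2}.
\]
\end{theorem*}

The proof extends the permutation spin model of \cite{HNQ,FLN,HN} to \emph{partial} permutations, so that it describes the random variable $\Tr\rho^n$ and not only its mean. Related expansions in orthogonal polynomials appear in \cite{KMS} for Wishart matrices and in \cite{KMW} for tensor invariants, and we claim no novelty for the Gaussian limit in Lemma \ref{lem:wick}. Cancellations are obtained by exchanging two spin configurations on part of the graph, in the spirit of van den Berg's disagreement argument \cite{vdB}. The main new step is Theorem \ref{thm:energy}, which bounds the energy of the surviving terms by a double cut and analyzes the case of equality. Multiway cuts also govern multipartite entanglement in random tensor networks \cite{AFLR,HLN}. There each part contains a prescribed boundary region, whereas our third part lies in the bulk.

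Section \ref{sec:cuts} introduces double cuts. Section \ref{sec:rtn} sets up random tensor networks and the extended spin model. Section \ref{sec:critical} finds the leading terms that do not cancel, and Section \ref{sec:fluct} deduces the limit theorems. Appendix \ref{app} proves the facts we use about partial permutations.

\section{Double cuts of a network}\label{sec:cuts}

Throughout we write $m=\mincut(G)$ and $\tau=\dcut(G)$.

\subsection{Minimum cuts}
Both sides of a min-cut are connected, because $G$ is connected and $c>0$. If edge lengths $\ell_e\geq0$ give every $s$--$t$ path length at least $L$, then
\begin{equation}\label{eq:lengths}
\sum_ec_e\ell_e\ge Lm .
\end{equation}
This follows by integrating the capacities of the cuts $\{x:\operatorname{dist}_\ell(s,x)\le\theta\}$ over $0\le\theta<L$.

A \emph{profile} is a map $\chi:V\to\{0,\frac12,1\}$ with $\chi(s)=0$ and $\chi(t)=1$. For an edge $e=xy$ put $|\nabla_e\chi|=|\chi(x)-\chi(y)|$. Then
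\begin{equation}\label{eq:profile}
\|\nabla\chi\|:=\sum_ec_e|\nabla_e\chi|=\tfrac12c(\partial\{\chi=0\})+\tfrac12c(\partial\{\chi<1\})\ge m .
\end{equation}

\subsection{Minimum double cuts}
The capacity of a partition of $V$ is the total capacity of the edges joining different parts. The edges of a double cut $(S,W,T)$ include $\partial S$ and an edge from $W$ to $T$, so $\kappa=\tau-m$ is indeed positive. The construction in the next proof, applied to $S=\{s\}$ and $T=\{t\}$, shows that double cuts exist under our standing assumption.

\begin{lemma}\label{lem:clean}
Let $(S,W,T)$ be any partition of $V$ with $s\in S$ and $t\in T$. Suppose that some $s$--$t$ walk leaves $S$ exactly once, by an edge into $W$. Then the partition has capacity at least $\tau$. If equality holds, it is a minimum double cut.
\end{lemma}

\begin{proof}
Let $F$ be the set of edges between different parts. Let $S_0$ be the component of $s$ in $S$, and $T_0$ the component of $t$ in $T$. The walk shows that some component $W_0$ of $G-S_0-T_0$ is adjacent to both $S_0$ and $T_0$. Attach every other component to one of $S_0,T_0$ to which it is adjacent. This gives a double cut whose edges lie in $\partial S_0\cup\partial T_0\subseteq F$. If $c(F)=\tau$, its edge set is $F$. Then $G-F$ has exactly three components, which must be $S,W,T$.
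\end{proof}

\begin{definition}
Let $\chi$ be a profile and let $U$ be a set of bulk vertices containing $\{\chi=\frac12\}$. A \emph{witness} for $(\chi,U)$ is an $s$--$t$ walk in $G$ along which $\chi$ is nondecreasing, and whose first vertex with $\chi>0$ and last vertex with $\chi<1$ both lie in $U$.
\end{definition}

\begin{lemma}\label{lem:double}
If $(\chi,U)$ has a witness, then
\[
\|\nabla\chi\|+\tfrac12c(\partial U)\ge\tau .
\]
If equality holds, then $U$ is connected and both partitions
\begin{equation}\label{eq:twopartitions}
\bigl(\{\chi=0\},\ U\cap\{\chi>0\},\ \{\chi=1\}\setminus U\bigr),\quad
\bigl(\{\chi=0\}\setminus U,\ U\cap\{\chi<1\},\ \{\chi=1\}\bigr)
\end{equation}
are minimum double cuts.
\end{lemma}

\begin{proof}
Lemma \ref{lem:clean} applies to the first partition, and also to the second after exchanging $s$ and $t$. An edge cut by the first partition lies in $\partial\{\chi=0\}$, or lies in $\partial U$ and has $\chi=1$ at its end outside $U$. An edge cut by the second lies in $\partial\{\chi<1\}$, or lies in $\partial U$ and has $\chi=0$ at that end. Hence the two capacities add up to at most $2\|\nabla\chi\|+c(\partial U)$.

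In the case of equality both middle parts are connected. By the witness they intersect or are adjacent, so their union $U$ is connected.
\end{proof}

\section{Random tensor networks}\label{sec:rtn}

\subsection{Definition}
Give each edge an integer dimension $D_e$. Except in Corollary \ref{cor:alldim}, we assume that
\[
D_e=(r_e+o(1))D^{c_e},\qquad r_e>0\text{ fixed},\quad D\to\infty .
\]
At each bulk vertex $x$ place an independent tensor $g_x$ with i.i.d.\ standard complex Gaussian entries and one leg for each incident edge. Contract the edges joining bulk vertices, put $\sum_i|ii\rangle$ on any edge joining $s$ to $t$, and multiply by $\prod_{e\in E}D_e^{-1/2}$. The result is a vector $|\psi\rangle\in\mathcal H_s\otimes\mathcal H_t$ with $\E\|\psi\|^2=1$. Put
\[
\rho=\Tr_{\mathcal H_s}|\psi\rangle\langle\psi|,\qquad Z_n=\Tr\rho^n,\qquad
\HH_\alpha=\frac1{1-\alpha}\log\Tr\bigl[(\rho/Z_1)^\alpha\bigr],
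\]
with $\HH_1$ the von Neumann entropy. Our $\rho$ is the quasi-normalized matrix of \cite{HN}.

We write $X=O_*(a)$, respectively $X=o_*(a)$, if $\|X\|_{L^p}=O(a)$, respectively $o(a)$, for every finite $p$. An event is \emph{overwhelming} if its probability is $1-O(D^{-q})$ for every $q$.

\subsection{Partial permutations}
Let $\mathcal P_n$ be the set of partial injections of $\{1,\dots,n\}$. We draw $\pi\in\mathcal P_n$ as a set of disjoint arcs from $n$ white points to $n$ black points. The unmatched points are its \emph{defects}, and $k(\pi)$ is the number of white defects. We call $\pi$ \emph{full} if $k(\pi)=0$, that is $\pi\in\mathcal S_n$, and \emph{open} otherwise. Put $\omega(\pi)=\one_{k(\pi)>0}$. If $k(\pi)\le1$, then $\pi$ has a unique \emph{completion} $\bar\pi\in\mathcal S_n$.

The superposition $\pi\cup\pi'$ consists of closed loops and $k(\pi)+k(\pi')$ paths, where a point unmatched by both counts as a path. The paths pair up the elements of the disjoint union of the two sets of defects. Define
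\begin{gather*}
d(\pi,\pi')=n-\#\{\text{loops of }\pi\cup\pi'\}-\tfrac12\bigl(k(\pi)+k(\pi')\bigr),\\
\delta(\pi,\pi')=d(\pi,\pi')-\tfrac12|\omega(\pi)-\omega(\pi')|,\qquad h(\pi)=\delta(\id,\pi).
\end{gather*}
On $\mathcal S_n$, both $d$ and $\delta$ are the Cayley distance. Let $\gamma=(1\cdots n)$ and $L=n-1$. A permutation $\sigma$ with $d(\id,\sigma)+d(\sigma,\gamma)=L$ is called \emph{non-crossing}. Such a permutation is determined by its partition into cycles \cite[Lecture 23]{NS}.

The following facts are immediate from the definitions.
\begin{enumerate}
\item[(P1)] We have $d(\pi,\pi')\ge\frac12|k(\pi)-k(\pi')|$, with equality if and only if one of $\pi,\pi'$ extends the other. So $\delta\in\frac12\mathbb Z_{\geq0}$, and $\delta(\pi,\pi')=0$ if and only if $\pi=\pi'$ or one is the completion of the other.
\item[(P2)] If $k(\pi)+k(\pi')\le1$, then $\delta(\pi,\pi')=d(\bar\pi,\bar\pi')$.
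\item[(P3)] The number $\delta(\pi,\pi')-(h(\pi')-h(\pi))$ is an integer. It is even if $\pi,\pi'$ are full.
\end{enumerate}
The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:metric}
Let $\pi,\pi'\in\mathcal P_n$ and $\sigma,\sigma'\in\mathcal S_n$.
\begin{enumerate}
\item[(a)] The function $d$ is a metric, invariant under inversion and under multiplication by a permutation on either side. Both $d(\pi\sigma,\pi'\sigma')$ and $d(\sigma\pi,\sigma'\pi')$ are at most $d(\pi,\pi')+d(\sigma,\sigma')$.
\item[(b)] Suppose that $d(\sigma,\pi')=d(\sigma,\pi)+d(\pi,\pi')$. Then two defects of $\pi'$ paired by $\sigma\cup\pi'$ are linked by a sequence of pairs from $\sigma\cup\pi$ and $\pi\cup\pi'$.
\item[(c)] If $\pi$ is open and $d(\id,\pi)+d(\pi,\gamma)=n$, then the pairs from $\id\cup\pi$ and $\gamma\cup\pi$ link all the defects of $\pi$.
\end{enumerate}
\end{lemma}

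\begin{lemma}\label{lem:code}
There is a family of maps $(\chi_1,\dots,\chi_L):\mathcal P_n\to\{0,\frac12,1\}^L$, called \emph{codes}, with the following properties.
\begin{enumerate}
\item[(a)] Every code satisfies $\sum_i\chi_i=h$ and $\sum_i|\chi_i(\pi)-\chi_i(\pi')|\le\delta(\pi,\pi')$. In particular $\chi_i(\id)=0$ and $\chi_i(\gamma)=1$.
\item[(b)] Exactly $\max(k(\pi)-1,0)$ coordinates of $\pi$ equal $\frac12$. If $k(\pi)=1$, then $\pi$ and $\bar\pi$ have the same coordinates.
\item[(c)] Any two distinct non-crossing permutations are distinguished by some code.
\item[(d)] If $\pi,\pi'$ are open and $\pi\cup\pi'$ pairs no defect of $\pi$ with a defect of $\pi'$, then the inequality in (a) is strict.
\end{enumerate}
\end{lemma}

\subsection{The extended spin model}
A \emph{configuration} is a map $\beta:V\to\mathcal P_n$ with $\beta_s=\id$ and, unless stated otherwise, $\beta_t=\gamma$. For $e=xy$ write $d_e(\beta)=d(\beta_x,\beta_y)$, and define $\delta_e(\beta)$ likewise. Let $U(\beta)$ be the set of open vertices. We call $\beta$ \emph{open} if $U(\beta)\neq\emptyset$, and \emph{full} otherwise. Put
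\[
\En(\beta)=\sum_ec_ed_e(\beta),\qquad u(\beta)=\prod_eD_e^{-d_e(\beta)},\qquad w(\beta)=\prod_er_e^{-d_e(\beta)},
\]
so that $u(\beta)\sim w(\beta)D^{-\En(\beta)}$.

The \emph{diagram} $\Gamma(\beta)$ has one node over $x$ for each defect of $\beta_x$, with the color of that defect. For each edge $e=xy$, the paths of $\beta_x\cup\beta_y$ join the nodes over $x$ and $y$ in pairs, which we call \emph{$e$-strands}. An isomorphism of diagrams is a bijection of nodes preserving the underlying vertices, the colors and the $e$-strands for every $e$.

Given a diagram $\Gamma$, put $g_x$ on each white node over $x$ and $\bar g_x$ on each black one, and contract the $e$-legs along the $e$-strands. Call the resulting polynomial $I_\Gamma$. If $p_e$ is the number of $e$-strands, set
\[
\Phi_\Gamma=\prod_eD_e^{-p_e/2}\,{:}I_\Gamma{:},\qquad \Phi_\emptyset=1,
\]
where the colons denote Wick ordering \cite[Chapter 3]{Jan}.

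The variable $Z_n$ is a contraction of $n$ copies of $\psi$ and $n$ copies of $\bar\psi$, matched by $\id$ at $s$ and by $\gamma$ at $t$. By Wick's theorem, a product of Gaussian variables is a sum over partial pairings, in which the paired factors are replaced by their covariances and the others are Wick ordered. A partial pairing at $x$ is an element $\beta_x\in\mathcal P_n$, and each loop over $e$ contributes a factor $D_e$. We obtain the exact identities
\begin{equation}\label{eq:chaos}
Z_n=\sum_{\beta:\ \beta_t=\gamma}u(\beta)\,\Phi_{\Gamma(\beta)},\qquad
Z_1^n=\sum_{\beta':\ \beta'_t=\id}u(\beta')\,\Phi_{\Gamma(\beta')} .
\end{equation}

\begin{lemma}\label{lem:wick}
For a nonempty diagram $\Gamma$, the variable $\Phi_\Gamma$ is centered, and each of its moments is bounded uniformly in the dimensions. As $\min_eD_e\to\infty$, the variables $\Phi_\Gamma$ with $\Gamma$ nonempty and connected converge jointly, with all moments, to a centered Gaussian family, and $\E\,\Phi_\Gamma\overline{\Phi_{\Gamma'}}\to|\Iso(\Gamma,\Gamma')|$.
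\end{lemma}

\begin{proof}
Complex conjugation exchanges the two colors, so it suffices to consider $\E\prod_a\Phi_{\Gamma_a}$. This is a sum over pairings of white with black nodes over the same vertex, in which no pair lies within a single $\Gamma_a$. A pairing contributes $\prod_eD_e^{f_e-p_e/2}$, where $p_e$ is the total number of $e$-strands and $f_e$ is the number of loops that they form with the pairing.

Each loop contains at least two strands, so $f_e\le p_e/2$. Equality holds for all $e$ exactly when the pairing maps $e$-strands to $e$-strands for all $e$. For connected diagrams, this means that the factors are matched in pairs by color-reversing isomorphisms. The limit is therefore the moment formula of the stated Gaussian family.
\end{proof}

Taking expectations in \eqref{eq:chaos} leaves the full configurations, which form the spin model of \cite{HN}. By Lemma \ref{lem:code}(a) and \eqref{eq:profile}, a full configuration with $\beta_t=\gamma$ has energy at least $Lm$. The configuration equal to $\id$ and $\gamma$ on the two sides of a min-cut attains this bound. Thus
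\begin{equation}\label{eq:means}
\E Z_n\sim m_nD^{-Lm},\qquad Z_1=1+O_*(D^{-\varepsilon})\quad\text{for some }\varepsilon>0,
\end{equation}
where $m_n>0$ is the sum of $w(\beta)$ over the minimizers. The second estimate is \eqref{eq:chaos} with $n=1$. The minimizers are the order morphisms of \cite{HN}, although we will not need this description.

\section{Critical configurations}\label{sec:critical}

Fix $n\ge2$. The fluctuations of $\HH_n$ are governed by the real centered variable
\[
Y=Z_n\,\E[Z_1^n]-Z_1^n\,\E[Z_n].
\]
By \eqref{eq:chaos},
\begin{equation}\label{eq:Y}
Y=\sum_{\beta\text{ open},\ \beta'\text{ full}}u(\beta)u(\beta')\Phi_{\Gamma(\beta)}
-\sum_{\beta\text{ full},\ \beta'\text{ open}}u(\beta)u(\beta')\Phi_{\Gamma(\beta')},
\end{equation}
where $\beta_t=\gamma$ and $\beta'_t=\id$. The \emph{relative configuration} of a term is $\pi_x=\beta_x(\beta'_x)^{-1}$. It has $\pi_t=\gamma$, and at each vertex it has as many defects as the open member of the pair. By Lemma \ref{lem:metric}(a),
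\begin{equation}\label{eq:subadd}
d_e(\pi)\le d_e(\beta)+d_e(\beta')\qquad\text{for every edge }e .
\end{equation}

\subsection{Cancellations}
Let $\pi$ be an open configuration. We abbreviate $U=U(\pi)$, $k(x)=k(\pi_x)$, $h(x)=h(\pi_x)$ and $\chi_i(x)=\chi_i(\pi_x)$. Each coordinate of a code is then a profile with $\{\chi_i=\frac12\}\subseteq U$, and $d_e=\delta_e+\frac12\one_{\partial U}(e)$.

Let $G^+$ be $G$ with an auxiliary edge $st$, which carries no capacity and no tensor index. Every $s$--$t$ walk in $G^+$ has $\delta$-length at least $L$. Call such a walk \emph{tight} if its $\delta$-length is $L$, and call a vertex \emph{tight} if it lies on a tight walk. Along a tight walk, $h$ increases by $\delta_e$ at each step and every coordinate of every code is nondecreasing. We record three consequences.
\begin{enumerate}
\item[(T1)] The vertices $s,t$ are tight. An edge from a tight vertex to a non-tight one has $\delta_e>0$.
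\item[(T2)] If $x,y$ are tight, then any walk from $x$ to $y$ of $\delta$-length $h(y)-h(x)$ consists of tight vertices.
\item[(T3)] If $x$ is tight, then $\delta(\id,\pi_x)+\delta(\pi_x,\gamma)=L$. If also $k(x)\le1$, then $\bar\pi_x$ is non-crossing.
\end{enumerate}
The first two follow by splicing walks. For the third, $\delta(\pi_x,\gamma)=h(\gamma^{-1}\pi_x)$ changes by at most $\delta_e$ at each step. It falls from $L$ to $0$ along a tight walk, so it equals $L-h(x)$ there.

A \emph{pocket} is a connected component of the set of non-tight vertices. Its \emph{neighbors} are the adjacent vertices outside it, and they are all tight.

\begin{definition}\label{def:removable}
An open configuration $\pi$ is \emph{exposed} if
\begin{enumerate}
\item[(a)] some tight vertex has $k\ge2$, or
\item[(b)] some edge joins two tight vertices with $k=1$ and different completions.
\end{enumerate}
It is \emph{removable} if it is not exposed and, for each pocket, all the neighbors of that pocket have the same completion.
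\end{definition}

These notions do not depend on the capacities.

\begin{lemma}\label{lem:switch}
The terms of \eqref{eq:Y} whose relative configuration is removable add up to zero.
\end{lemma}

\begin{proof}
Let $(\beta,\beta')$ be such a term. For tight $x$ put $\sigma_x=\bar\pi_x$. For $x$ in a pocket, let $\sigma_x$ be the common completion of the neighbors of the pocket. Define
\[
\tilde\beta_x=\sigma_x\beta'_x,\qquad\tilde\beta'_x=\sigma_x^{-1}\beta_x .
\]
The values at $s$ and $t$ are unchanged. The open and full members are exchanged, so the sign of the term is reversed. The new relative configuration is $\tilde\pi_x=\sigma_x\pi_x^{-1}\sigma_x$. At tight vertices the completions of $\beta_x,\beta'_x,\pi_x$ are unchanged.

Consider an edge $e=xy$. If $\sigma_x=\sigma_y$, the superpositions $\beta_x\cup\beta_y$ and $\beta'_x\cup\beta'_y$ are exchanged, up to a relabeling of black points. So $d_e(\beta)+d_e(\beta')$ and the $e$-strands are preserved. Also $\delta_e(\tilde\pi)=\delta_e(\pi)$ by invariance.

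If $\sigma_x\ne\sigma_y$, both ends are tight. Since $\pi$ is not exposed, $k(x)+k(y)\le1$. By (P2), both $d_e(\beta)+d_e(\beta')$ and $\delta_e(\pi)$ are again preserved. There is at most one $e$-strand, and it joins the two nodes over the open end.

Hence the weight and the isomorphism class of the diagram are preserved. The $\delta$-lengths are preserved too, so $\tilde\pi$ has the same tight vertices as $\pi$ and is removable with the same $\sigma$. The map is therefore a sign-reversing involution.
\end{proof}

\subsection{The minimal energy}
Put $\En_*=Lm+\kappa=(n-2)m+\tau$.

For an exposed configuration we choose a code, an index $j$ and a witness for $(\chi_j,U)$ as follows.
\begin{itemize}
\item In case (a), let $x$ be tight with $k(x)\geq2$. Take any code, an index with $\chi_j(x)=\frac12$, and a tight walk through $x$.
\item In case (b), by (T3) and Lemma \ref{lem:code}(b),(c), we can choose the code and $j$, and name the ends of the edge, so that $\chi_j(x)=0$ and $\chi_j(y)=1$. Follow a tight walk up to $x$, then the edge $xy$, then a tight walk from $y$ onwards.
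\end{itemize}
By monotonicity of $\chi_j$, these walks avoid the auxiliary edge. They are witnesses, and all their vertices are tight.

\begin{theorem}\label{thm:energy}
An open configuration $\pi$ that is not removable satisfies $\En(\pi)\ge\En_*$. Call it \emph{critical} if equality holds. A critical configuration has the following properties.
\begin{enumerate}
\item[(i)] It is exposed and $U$ is connected. With the code and the index $j$ chosen above,
\[
\delta_e=\sum_i|\nabla_e\chi_i|\ \ (e\in E),\qquad\|\nabla\chi_i\|=m\ \ (i\ne j),\qquad\|\nabla\chi_j\|+\tfrac12c(\partial U)=\tau .
\]
\item[(ii)] Every vertex is tight.
\item[(iii)] For each edge $e=xy$ inside $U$, some $e$-strand joins a node over $x$ to a node over $y$. The diagram $\Gamma(\pi)$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: exposed configurations.} If $\pi$ is exposed, Lemmas \ref{lem:code}(a) and \ref{lem:double} give
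\[
\En(\pi)\ge\sum_{i\ne j}\|\nabla\chi_i\|+\Bigl(\|\nabla\chi_j\|+\tfrac12c(\partial U)\Bigr)\ge(L-1)m+\tau=\En_* .
\]
In the case of equality we obtain all the assertions of (i).

\smallskip
\emph{Step 2: if some code is not constant on the neighbors of some pocket $N$, then $\En(\pi)>\En_*$.} Fix such a code. Let $J\neq\emptyset$ be the set of coordinates that are not constant on the neighbors of $N$. Define
\[
b_e=\tfrac12\one_{\partial N}(e)+\tfrac12\one_{\partial(U\cup N)}(e),\qquad B=\sum_ec_eb_e,\qquad
a_i=\sum_{e\text{ not meeting }N}c_e|\nabla_e\chi_i| .
\]
On edges not meeting $N$ we have $d_e-b_e=\delta_e$, and inside $N$ we have $b_e=0$. On $\partial N$, we have $b_e=\frac12$ if the outer end is open and $b_e=1$ if it is full. In both cases $d_e\ge b_e$. Indeed $\delta_e\geq\frac12$ by (T1), and if the outer end is full, then either $d_e$ is a positive integer or $d_e=\delta_e+\frac12$. Hence
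\begin{equation}\label{eq:first}
\En(\pi)\ge\sum_ia_i+B .
\end{equation}

We claim next that
\begin{equation}\label{eq:second}
\En(\pi)\ge Lm+B .
\end{equation}
By \eqref{eq:lengths}, it suffices to show that every $s$--$t$ path has $(d-b)$-length at least $L$. An edge not meeting $N$ has $(d-b)$-length at least the increase of $h$ along it. The rest of the path consists of excursions through $N$, from a neighbor $x$ to a neighbor $y$. By (T2) and (P3), such an excursion has $\delta$-length at least $h(y)-h(x)+1$. Its $b$-length is $1+f/2$, where $f$ is the number of full vertices among $x,y$.

If the excursion, ends included, contains an open vertex, then it crosses $\partial U$ at least $f$ times. Its $d$-length is then at least $h(y)-h(x)+1+f/2$. Otherwise $f=2$, and the same bound follows from the parity statement in (P3). So every excursion has $(d-b)$-length at least $h(y)-h(x)$, which proves \eqref{eq:second}.

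Finally we claim that
\begin{equation}\label{eq:third}
a_i\ge m\quad(i\notin J),\qquad a_i+B\ge\tau\quad(i\in J).
\end{equation}
For $i\notin J$, redefine $\chi_i$ on $N$ to be its value on the neighbors, and use \eqref{eq:profile}. For $i\in J$, let $\chi'_i$ equal $\frac12$ on $N$ and $\chi_i$ elsewhere, so that $\|\nabla\chi'_i\|\le a_i+\frac12c(\partial N)$. The pair $(\chi'_i,U\cup N)$ has a witness. If a neighbor has $\chi_i=\frac12$, take a tight walk through it. Otherwise there are neighbors with $\chi_i(x)=0$ and $\chi_i(y)=1$. We then follow a tight walk up to $x$, pass through $N$ to $y$, and follow a tight walk from $y$. Lemma \ref{lem:double} gives \eqref{eq:third}.

If $B>\kappa$, then \eqref{eq:second} completes this step. If $B\le\kappa$, then \eqref{eq:first} and \eqref{eq:third} give
\[
\En(\pi)-Lm\ge B+|J|(\kappa-B)\ge\kappa .
\]
Suppose that $\En(\pi)=\En_*$. Equality in \eqref{eq:first} gives $d_e=b_e$ on all edges meeting $N$, so $\pi$ is constant on $N$. Fix $i\in J$. Equality in \eqref{eq:third} shows that $U\cup N$ is connected and that no neighbor has $\chi_i=\frac12$. So there are neighbors with $\chi_i(x)=0$ and $\chi_i(y)=1$.

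If $\pi$ is open on $N$, then $\delta_e=\frac12$ on $\partial N$, and a walk from $x$ through $N$ to $y$ has $\delta$-length $1$. The codes of $x$ and $y$ then differ only in coordinate $i$, so $h(y)-h(x)=1$. This contradicts (T2). If $\pi$ is full on $N$, an open neighbor would give $\delta_e=0$, contrary to (T1). Then $N$ is disjoint from and not adjacent to the nonempty set $U$, which contradicts the connectedness of $U\cup N$. Step 2 is proved.

\smallskip
If $\pi$ is neither removable nor exposed, two neighbors of some pocket have different non-crossing completions. Step 2 then applies, by Lemma \ref{lem:code}(b),(c). This proves the energy bound and (i). From now on $\pi$ is critical.

\smallskip
\emph{Step 3: proof of (ii).} Suppose that there is a pocket $N$. By Step 2, the code in (i) is constant on its neighbors. By (T1) and (i), some $\chi_i$ changes across an edge of $\partial N$. Redefining $\chi_i$ on $N$ to be its value on the neighbors strictly decreases $\|\nabla\chi_i\|$. For $i\ne j$, this contradicts \eqref{eq:profile}.

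For $i=j$, the witness is unaffected, since its vertices are tight. If the new value on $N$ is $\frac12$, we also replace $U$ by $U\cup N$. This does not enlarge $\partial U$, since all the neighbors are then open. In either case we contradict Lemma \ref{lem:double}.

\smallskip
\emph{Step 4: proof of (iii).} The first assertion follows from (i) and Lemma \ref{lem:code}(d). Since $U$ is connected, it remains to show that all the nodes over a given vertex lie in one component of $\Gamma(\pi)$.

Let $x,y$ be consecutive vertices of a tight walk, with $y$ open. The identity $h(y)=h(x)+\delta(\pi_x,\pi_y)$ says that
\[
d(\id,\pi_y)=d(\id,\pi_x)+d(\pi_x,\pi_y).
\]
By Lemma \ref{lem:metric}(b) and induction along the walk, two defects paired by $\id\cup\pi_y$ lie in the same component of $\Gamma(\pi)$. Running the walk backwards gives the same conclusion for $\gamma\cup\pi_y$. By (T3), $d(\id,\pi_y)+d(\pi_y,\gamma)=n$, so Lemma \ref{lem:metric}(c) links all the nodes over $y$. By (ii), this applies to every open vertex.
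\end{proof}

\subsection{The leading term}
Call an open configuration \emph{uniform} if $k=1$ throughout $U$ and the white defect is the same point at all vertices of $U$. Let $\mathcal C_n$ be the finite set of critical configurations that are not uniform.

\begin{proposition}\label{prop:leading}
The set $\mathcal C_n$ is nonempty, and
\[
Y=\sum_{\pi\in\mathcal C_n}u(\pi)\,\Phi_{\Gamma(\pi)}+o_*(D^{-\En_*}).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:switch}, we may discard the terms of \eqref{eq:Y} with $\pi$ removable. The others have $\En(\beta)+\En(\beta')\ge\En_*$, by \eqref{eq:subadd} and Theorem \ref{thm:energy}. Those with strict inequality contribute $o_*(D^{-\En_*})$.

Consider a term with equality. Then $\pi$ is critical and \eqref{eq:subadd} is an equality, so $\delta_e(\pi)=\delta_e(\beta)+\delta_e(\beta')$ on every edge of $G^+$. Every $s$--$t$ walk has $\delta(\beta)$-length at least $L$. Hence $\delta_e(\beta')=0$ along every tight walk of $\pi$. By Theorem \ref{thm:energy}(ii) and (P1), each $\beta'_x$ is either $\id$ or $\id$ with one arc deleted.

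If $\beta'$ is full, the term is therefore $(\beta,\beta')=(\pi,\id)$, and it contributes $u(\pi)\Phi_{\Gamma(\pi)}$. If $\beta'$ is open, then $\beta=\bar\pi$. On an edge inside $U$, Theorem \ref{thm:energy}(i) and Lemma \ref{lem:code} give $d_e(\pi)=\sum_i|\nabla_e\chi_i|\le d_e(\beta)$, so $d_e(\beta')=0$. As $U$ is connected, $\pi$ is uniform.

Conversely, a uniform critical $\pi$ with white defect $l$ arises from exactly one term of this second kind: $\beta=\bar\pi$, and $\beta'$ is $\id$ with the arc at $l$ deleted on $U$. On an edge inside $U$, deleting the two arcs at the white point $l$ turns one loop into two paths. One of them joins the white defects and the other joins the black defects. Together with (P2), this gives $d_e(\pi)=d_e(\beta)+d_e(\beta')$ for all $e$, and $\Gamma(\pi)\cong\Gamma(\beta')$. So this term cancels the term $(\pi,\id)$ exactly, for all values of the dimensions. The formula follows.

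It remains to find an element of $\mathcal C_n$. Take a minimum double cut $(S,W,T)$ and a min-cut with source side $A$. Let $\eta_x$ be $\id$ on $S$, the restriction of $\id$ to $\{3,\dots,n\}$ on $W$, and $(12)$ on $T$. These three values are at mutual distance $1$. Let $\theta_x$ be $\id$ on $A$ and $(12)\gamma$ elsewhere. These two values are at distance $n-2$. By Lemma \ref{lem:metric}(a), the configuration $\pi_x=\eta_x\theta_x$ has energy at most $\tau+(n-2)m=\En_*$.

Suppose that $\pi$ is removable. Since $k=2$ on the connected set $W$, this set lies in a pocket. A path from $W$ through $S$ to $s$ gives a neighbor of the pocket in $S$, and likewise there is one in $T$. Their values lie in the disjoint sets $\{\id,(12)\gamma\}$ and $\{(12),\gamma\}$, a contradiction. So $\pi$ is critical. It is not uniform, because $k=2$ on $W$.
\end{proof}

\section{Fluctuations of the entanglement entropy}\label{sec:fluct}

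\subsection{Integer orders}
Define the deterministic quantity
\[
\HH_n^{\mathrm{ann}}=\frac1{1-n}\log\frac{\E Z_n}{\E[Z_1^n]} .
\]
Both expectations are the finite sums over full configurations in \eqref{eq:chaos}. By \eqref{eq:means},
\[
\HH_n^{\mathrm{ann}}=\mincut(G)\log D-\frac{\log m_n}{n-1}+o(1).
\]

\begin{theorem}\label{thm:main}
Let $(G,c,s,t)$ be a connected network in which some simple $s$--$t$ path meets the bulk, and let $D_e\sim r_eD^{c_e}$. Put $\kappa=\dcut(G)-\mincut(G)$. For every integer $n\geq2$,
\[
D^{\kappa}\bigl(\HH_n-\HH_n^{\mathrm{ann}}\bigr)\longrightarrow\mathcal N(0,\sigma_n^2)
\]
in distribution and with all moments, where
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac1{(n-1)^2m_n^2}\sum_{\pi,\pi'\in\mathcal C_n}w(\pi)\,w(\pi')\,\bigl|\Iso(\Gamma(\pi),\Gamma(\pi'))\bigr|>0 .
\end{equation}
In particular, $\E\HH_n=\HH_n^{\mathrm{ann}}+o(D^{-\kappa})$ and $\Var\HH_n\sim\sigma_n^2D^{-2\kappa}$.
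\end{theorem}

\begin{remark}
The entropies do not change when a tensor $g_x$ is rescaled. The theorem therefore also holds for independent Haar-random unit tensors, with the same centering.
\end{remark}

\begin{proof}
The diagrams in Proposition \ref{prop:leading} are connected, by Theorem \ref{thm:energy}(iii). By Lemma \ref{lem:wick} and \eqref{eq:means}, the real variable $D^\kappa Y/\E Z_n$ converges with all moments to $\mathcal N(0,(n-1)^2\sigma_n^2)$. The sum in \eqref{eq:sigma} is nonempty, its terms are nonnegative, and its diagonal terms are positive. Now
\begin{equation}\label{eq:ratio}
e^{(1-n)(\HH_n-\HH_n^{\mathrm{ann}})}=1+\frac{Y}{Z_1^n\,\E Z_n}.
\end{equation}
By Markov's inequality, the event that $|Z_1-1|\le\frac12$ and $|Y|/\E Z_n\le2^{-n-1}$ is overwhelming. On this event we expand the logarithm and use \eqref{eq:means}. Off it we use $0\le\HH_n\le\log\dim\mathcal H_t=O(\log D)$. This gives
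\[
(1-n)\bigl(\HH_n-\HH_n^{\mathrm{ann}}\bigr)=Y/\E Z_n+o_*(D^{-\kappa}),
\]
and the theorem follows.
\end{proof}

The power-law parametrization is not needed for convergence in distribution.

\begin{corollary}\label{cor:alldim}
Fix $G$ and an integer $n\ge2$, and let $\min_eD_e\to\infty$ in any way. Let $Q_1$ and $Q_2$ be the least products of the dimensions over the edges of an $s$--$t$ cut and of a double cut, respectively. Then $v_n=\|Y\|_{L^2}/((n-1)\E Z_n)$ satisfies $v_n\asymp Q_1/Q_2$, and $(\HH_n-\HH_n^{\mathrm{ann}})/v_n\to\mathcal N(0,1)$ in distribution.
\end{corollary}

\begin{proof}
Take $c_e=\log D_e$. For a term $p=(\beta,\beta')$ of \eqref{eq:Y} whose relative configuration is not removable, let
\[
\Delta_p(c)=\En(\beta)+\En(\beta')-(n-2)m-\tau .
\]
As a function of the positive vector $c$, this is nonnegative and is a maximum of finitely many linear forms. The coefficient of the term $p$ in $Q_1^{n-2}Q_2Y$ is $\pm e^{-\Delta_p}$.

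Pass to a subsequence along which each $\Delta_p$ converges or tends to infinity, and let $P$ be the set of terms for which it converges. We may assume that $P$ contains a term $(\pi,\id)$ with $\pi$ not uniform, since Proposition \ref{prop:leading} provides such a term with $\Delta_p=0$ for every $c$.

The function $\sum_{p\in P}\Delta_p$ tends to zero along the points $c/\min_ec_e$, which lie in the polyhedron $\{c:c_e\ge1\text{ for all }e\}$. By linear programming it attains its infimum there, so it vanishes at some $c^*>0$. The proof of Proposition \ref{prop:leading}, applied with the capacities $c^*$, therefore describes all the terms in $P$. Their diagrams are connected. The two terms belonging to a uniform configuration have the same function $\Delta_p$, so they lie in $P$ together and cancel. The remaining coefficients are positive.

By Lemma \ref{lem:wick}, $Q_1^{n-2}Q_2Y$ converges along the subsequence, with all moments, to a centered Gaussian of positive variance. Moreover,
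\[
1\le Q_1^{n-1}\E Z_n\le(n!)^{|V|},\qquad Q_1/Q_2\le1/\min_eD_e,
\]
and $Z_1\to1$ in probability. Both assertions follow along the subsequence from \eqref{eq:ratio}. Since every subsequence has such a further subsequence, they hold for the whole sequence.
\end{proof}

\subsection{Networks with a unique min-cut}
We return to $D_e\sim r_eD^{c_e}$.

\begin{theorem}\label{thm:real}
In the setting of Theorem \ref{thm:main}, suppose that the min-cut is unique. Then for every $0<\alpha<\infty$,
\[
\HH_\alpha-\E\HH_\alpha=\frac\alpha2\,(\HH_2-\E\HH_2)+o_*(D^{-\kappa}).
\]
Hence $D^\kappa(\HH_\alpha-\E\HH_\alpha)\to\mathcal N(0,\alpha^2\sigma_2^2/4)$ in distribution and with all moments.
\end{theorem}

Let $(A,\bar A)$ be the min-cut, with $s\in A$, and put $Q=\prod_{e\in\partial A}D_e$. By \eqref{eq:profile}, the only profile with $\|\nabla\chi\|=m$ is $\one_{\bar A}$. A full configuration of energy $Lm$ therefore has $d_e=0$ outside $\partial A$, so $m_n=\prod_{e\in\partial A}r_e^{-L}$. We need two lemmas.

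\begin{lemma}\label{lem:count}
If the min-cut is unique, then $(n-1)\sigma_n=O(n^2)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $n\ge3$, let $\pi$ be critical, and write $\chi=\chi_j$. By Theorem \ref{thm:energy}(i), all the other coordinates equal $\one_{\bar A}$. Hence $k\le2$ everywhere, tight walks never return to $A$ after leaving it, and
\[
h=\chi+(n-2)\one_{\bar A},\qquad d_e=|\nabla_e\chi|+\tfrac12\one_{\partial U}(e)+(n-2)\one_{\partial A}(e).
\]
So $w(\pi)/m_n$ and the size of $\Gamma(\pi)$ are bounded independently of $n$. By \eqref{eq:sigma}, it suffices to show that $|\mathcal C_n|=O(n^2)$. Since $U$ is connected, there are three cases.

\emph{Case 1: $U$ contains both ends of an edge of $\partial A$.} As $A$ and $\bar A$ are connected, $(\one_{\bar A},U)$ has a witness. Lemma \ref{lem:double} gives
\[
m+\tfrac12c(\partial U)\ge\tau=\|\nabla\chi\|+\tfrac12c(\partial U).
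\]
So $\chi=\one_{\bar A}$, and $U\cap A$ and $U\cap\bar A$ are connected by \eqref{eq:twopartitions}. On each of these two sets $d_e=0$, so $\pi$ is constant. By (T3) and (P1), the completion is $\id$ on $A$ and $\gamma$ on $\bar A$. For each $U$ there are at most $n^2$ choices of the two deleted arcs.

\emph{Case 2: $U\subseteq A$.} Let $C$ be the component of $A\cap\{\chi>0\}$ containing the first vertex of the witness with $\chi>0$. The witness stays in $A$ up to its last vertex with $\chi<1$, and once it leaves $A$ it does not return. Let $\chi'$ equal $\chi$ on $C$ and $\one_{\bar A}$ elsewhere. Let $\chi''$ equal $0$ on $C$ and $\chi$ elsewhere. Then $\chi'=\chi$ along the witness, so $\|\nabla\chi'\|\ge\|\nabla\chi\|$ by Lemma \ref{lem:double}. On the other hand,
\[
\|\nabla\chi'\|+\|\nabla\chi''\|\le\|\nabla\chi\|+\|\nabla\one_{\bar A}\| .
\]
Indeed, on an edge from $x\in C$ to $y\in\bar A$ this reads $1-\chi(x)+\chi(y)\le|\chi(x)-\chi(y)|+1$, and on all other edges it is an equality. It follows that $\chi''=\one_{\bar A}$, that is, $\chi=\chi'$.

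Thus $\pi=\gamma$ on $\bar A$, and $\bar\pi=\id$ on $A\setminus C$. A vertex of $C$ with $h=\frac12$ carries $\id$ with two fixed points $a,b$ deleted. A vertex of $C$ with $h=1$ has a transposition $(ab)$ as its completion. Adjacent vertices of $C$ have $\delta_e=|\nabla_e\chi|$, so by (P1) one of their values extends the other. They therefore determine the same pair $\{a,b\}$, and this pair is constant on $C$.

Suppose that an arc $l\mapsto l$ with $l\notin\{a,b\}$ is deleted at some $x\in U$. Then $k(x)=1$. If this arc were present at an adjacent vertex $y\in U$, it would pair the two nodes over $x$ with each other, contrary to Theorem \ref{thm:energy}(iii). So the same single arc is deleted throughout $U$, and $\pi$ is uniform. Otherwise $\pi$ is determined by $\{a,b\}$ and by one of the seven elements of $\mathcal P_2$ at each vertex of $A$. This leaves at most $7^{|V|}\binom n2$ possibilities.

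\emph{Case 3: $U\subseteq\bar A$.} Exchange $s$ and $t$, and replace $\pi_x$ by $\gamma\pi_x^{-1}$. This preserves criticality, as well as the property that the same single arc is deleted throughout $U$. So Case 2 applies.
\end{proof}

The second lemma says that the spectrum is nearly flat. Statements of this kind are known \cite{CLPWW,XFQT}, and we include a proof for our general dimensions.

\begin{lemma}\label{lem:flat}
If the min-cut is unique, then $\rho/Z_1$ has rank at most $Q$. For some $\varepsilon>0$, its $Q$ largest eigenvalues satisfy $\max_i|Q\lambda_i-1|\le D^{-\varepsilon}$ on an overwhelming event.
\end{lemma}

\begin{proof}
As a matrix, $\psi=Q^{-1/2}M_1M_2^{\mathsf T}$. Here $M_1,M_2$ are the contractions of the two sides of the cut, viewed as maps on $\mathbb C^Q$ and normalized so that $K_a=M_a^*M_a$ has mean $I$. The nonzero spectrum of $Q\rho$ is that of $K_1^{1/2}K_2^{\mathsf T}K_1^{1/2}$. By symmetry, it suffices to bound $\|K_1-I\|$.

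For even $q$, Wick's formula gives $\E\Tr K_1^q=Q^q\sum_\beta u(\beta)$, summed over the configurations with values in $\mathcal S_q$ that equal $(1\cdots q)$ on $\bar A$. Replacing the $i$-th factor $K_1$ by its mean restricts the sum to configurations that fix $i$ at every vertex of $A$. By inclusion--exclusion, $\E\Tr(K_1-I)^q$ is the sum over the configurations with no such common fixed point.

In such a configuration, some $x\in A$ has $h(x)\ge q/(2|V|)$. At least this many coordinates of a code differ from $\one_{\bar A}$. If $\zeta>0$ is the gap between the two smallest cut capacities, we obtain
\[
\E\Tr(K_1-I)^q=O\bigl(D^{\,m-\zeta q/(2|V|)}\bigr).
\]
Markov's inequality with large $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Put
\[
\mu_l=\frac1Q\sum_{i=1}^Q(Q\lambda_i-1)^l,\qquad
R_n=\frac1Q\sum_{i=1}^Q(Q\lambda_i)^n=1+\sum_{l=2}^n\binom nl\mu_l .
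\]
These variables are bounded by powers of $Q$, so complements of overwhelming events are negligible. We have $R_n=Q^{n-1}e^{(1-n)\HH_n}$ and $Q^{n-1}e^{(1-n)\HH_n^{\mathrm{ann}}}\to1$. By \eqref{eq:ratio},
\[
R_n-\E R_n=Y/\E Z_n+o_*(D^{-\kappa}).
\]
In terms of the seminorm $[X]=\limsup_DD^\kappa\|X-\E X\|_{L^2}$, this gives $[R_n]=(n-1)\sigma_n$, which is $O(n^2)$ by Lemma \ref{lem:count}.

Each $\mu_l$ is a linear combination of $1,R_2,\dots,R_l$, so $\mu_l-\E\mu_l=O_*(D^{-\kappa})$. By Lemma \ref{lem:flat}, $\mu_l=O_*(D^{-\varepsilon l})$, so $[\mu_l]=0$ for $l>\kappa/\varepsilon$. Let $l_0$ be the largest index with $[\mu_{l_0}]>0$, which exists because $[\mu_2]=\sigma_2$. Then
\[
[R_n]\ge\binom n{l_0}[\mu_{l_0}]-O(n^{l_0-1}),
\]
which forces $l_0=2$. By H\"older's inequality, $\mu_l-\E\mu_l=o_*(D^{-\kappa})$ for all $l\geq3$.

Fix an integer $q>\max(2,\kappa/\varepsilon)$. Taylor expansion on the event of Lemma \ref{lem:flat} gives
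\[
\HH_\alpha=\log Q+P_\alpha(\mu_2,\dots,\mu_q)+o_*(D^{-\kappa}).
\]
Here $P_\alpha$ is a polynomial in which the monomial $\mu_2$ has coefficient $-\alpha/2$; this also holds for $\alpha=1$. Every $\mu_l$ is $o_*(1)$, so a monomial of degree at least two differs from its mean by $o_*(D^{-\kappa})$. Therefore
\[
\HH_\alpha-\E\HH_\alpha=-\frac\alpha2(\mu_2-\E\mu_2)+o_*(D^{-\kappa}).
\]
Comparing with $\alpha=2$ proves the theorem.
\end{proof}

\subsection{Explicit variances}

\begin{corollary}\label{cor:explicit}
In the setting of Theorem \ref{thm:main}, suppose that the minimum double cut is unique, with edge set $F$. Then $\sigma_2=\sqrt2\,/\,(m_2\prod_{e\in F}r_e)$. If the min-cut is unique as well, then for all $0<\alpha<\infty$,
\[
\Var\HH_\alpha\sim\frac{\alpha^2}2\left(\frac{\prod_{e\in\partial A}D_e}{\prod_{e\in F}D_e}\right)^2 .
\]
\end{corollary}

\begin{proof}
Let $(S,W,T)$ be the minimum double cut and let $n=2$. For a critical configuration, both partitions in \eqref{eq:twopartitions} equal $(S,W,T)$. So the only critical configuration is $\id$ on $S$, the empty map on $W$, and $\gamma$ on $T$.

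Since $W$ is connected, an automorphism of its diagram applies one permutation to the two white nodes over every vertex of $W$, and one permutation to the black nodes. The edges to $S$ force these permutations to agree, and both elements of $\mathcal S_2$ occur. So there are two automorphisms. Now apply \eqref{eq:sigma} and Theorem \ref{thm:real}.
\end{proof}

For a single tensor with dimensions $D^{c_1}$ and $D^{c_2}$, where $c_1<c_2$, this gives $\Var\HH_1\sim\frac12D^{-2c_2}$. This agrees with the exact formula of \cite{VPO,Wei,BD}.

As a second example, take two bulk vertices $x,y$ and edges $sx,xt,xy,yt$ of dimensions $D^3,D^4,D,D$. The unique min-cut is the edge $sx$, of capacity $3$. The unique minimum double cut is $(\{s,x\},\{y\},\{t\})$, of capacity $6$, and it shares no edge with the min-cut. Thus $\Var\HH_\alpha\sim\frac{\alpha^2}2D^{-6}$, whereas $\Var\Tr\rho$ is of order $D^{-2}$. Raising the dimension of $xt$ to $D^5$ changes the exponent from $-6$ to $-8$. It leaves the min-cut, its partial order and both displayed terms of \eqref{eq:HN} unchanged.

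We have not treated non-integer orders, or the von Neumann entropy, on networks with several min-cuts. There the limiting spectrum is not flat and may reach zero, so the Taylor expansion above does not apply. It remains open whether $\kappa$ gives the scale of the fluctuations in that case too.

\appendix
\section{Partial permutations}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:metric}]
(a) The invariances are relabelings of points. Add a mirror copy of the $2n$ points, with the colors exchanged. Let $\hat\pi$ be the perfect matching consisting of $\pi$, its mirror image, and an arc from each defect to its mirror image. A loop of $\pi\cup\pi'$ gives two loops of $\hat\pi\cup\hat\pi'$, and a path gives one mirror-symmetric loop. Hence $2d(\pi,\pi')$ is the Cayley distance between $\hat\pi$ and $\hat\pi'$ in $\mathcal S_{2n}$, and $d$ is a metric. Multiplying $\pi$ by a transposition changes $\hat\pi$ by at most two transpositions. The two inequalities follow from this, invariance and the triangle inequality.

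(b) Form a bipartite graph whose vertices are the loops of $\hat\sigma\cup\hat\pi$ and the loops of $\hat\pi\cup\hat\pi'$. Its edges are the $2n$ arcs of $\hat\pi$, each joining the two loops that contain it. By hypothesis, it has $4n-2d(\sigma,\pi')$ vertices. The arcs of $\hat\pi$ meeting a given loop of $\hat\sigma\cup\hat\pi'$ lie in one component. So there are at most $2n-2d(\sigma,\pi')$ components. This is the number of vertices minus the number of edges, so the graph is a forest.

The mirror symmetry acts on this forest. Its fixed vertices correspond to the paths of $\sigma\cup\pi$ and $\pi\cup\pi'$, and its fixed edges to the defects of $\pi$. Two defects of $\pi'$ paired by $\sigma\cup\pi'$ lie on symmetric loops of $\hat\pi\cup\hat\pi'$ that belong to the same tree. The unique path between these two fixed vertices is fixed pointwise, and it gives the required sequence of pairs.

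(c) Let $k=k(\pi)$, and let $f$ and $f'$ be the numbers of loops of $\id\cup\pi$ and $\gamma\cup\pi$. The hypothesis says that $f+f'+k=n$. Let $z$ be the number of linked classes of defects. Complete $\pi$ to a permutation $\sigma$ by joining the two ends of each path of $\id\cup\pi$. Then $\id\cup\sigma$ has $f+k$ loops and $\gamma\cup\sigma$ has $f'+z$ loops. Hence
\[
n-1\le d(\id,\sigma)+d(\sigma,\gamma)=n-z,
\]
and $z=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
We construct one code for each total order on $\{1,\dots,n\}$. On permutations it reduces to the familiar indicators of cycle minima.

A partial injection $\pi$ splits $\{1,\dots,n\}$ into cycles and $k(\pi)$ maximal chains $i\mapsto\pi(i)\mapsto\cdots$, where a chain may be a single element. Call the least element of a cycle or chain its \emph{leader}. Assign the value $0$ to the cycle leaders and to the least chain leader, $\frac12$ to the other chain leaders, and $1$ to all remaining elements. The least element of the order always receives $0$. The values of the other $L$ elements form the code.

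Property (b) and the identity $\sum_i\chi_i=h$ are immediate. For (c), choose two elements that lie in the same cycle of exactly one of the two permutations, and put them first in the order.

For the inequality in (a), counting points in the definition of $d$ gives
\begin{equation}\label{eq:dsum}
d(\pi,\pi')=\sum_{\text{loops}}\bigl(\tfrac12\#\{\text{points of the loop}\}-1\bigr)+\tfrac12\#\{\text{arcs on paths}\}.
\end{equation}
So we can pass from $\pi$ to $\pi'$ at total cost $d(\pi,\pi')$ by two kinds of moves. Deleting or inserting an arc costs $\frac12$, and exchanging the black ends of two arcs costs $1$. It suffices to check that each move changes the vector $(\chi_1,\dots,\chi_L,\omega/2)$ by at most its cost in $\ell^1$. Up to reversing a move, there are four cases.
\begin{itemize}
\item An arc of a chain is deleted. One new leader appears, and its value goes from $1$ to $\frac12$.
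\item An arc of a cycle is deleted. If there was no chain, only $\omega$ changes. Otherwise exactly one value goes from $0$ to $\frac12$, namely that of the cycle leader or that of the previous least chain leader.
\item An exchange merges a cycle with another cycle or with a chain. No value decreases, $\omega$ is unchanged, and $h$ increases by $1$.
\item An exchange turns two chains into two chains. The smaller of the two leaders keeps its value. The other leader, of value $\frac12$, may trade values with one other element.
\end{itemize}
This proves (a).

Under the hypothesis of (d), let $\sigma$ agree with $\pi'$ on the paths joining two defects of $\pi$, and with $\pi$ elsewhere. Then $\sigma$ is full, and \eqref{eq:dsum} gives $d(\pi,\sigma)+d(\sigma,\pi')=d(\pi,\pi')$. Hence $\delta(\pi,\sigma)+\delta(\sigma,\pi')=\delta(\pi,\pi')-1$. Applying (a) twice proves (d).
\end{proof}

\end{document}
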